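# Order preserving estimators for interval censoring problems\*

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator of a distribution function is called order preserving if postponing an event, with the inspection times held fixed, can never raise it. With one inspection per individual the nonparametric maximum likelihood estimator (NPMLE) has this property. With two inspections it does not. We determine what it costs to retain the property.

For every inspection scheme, the minimax risk of order preserving estimators at an interior point, over a Lipschitz class, is determined up to universal constants by the number of individuals inspected near that point. For two inspections with continuous positive marginal densities, this rules out the rate $(n\log n)^{1/3}$ that other estimators can reach.

For two inspections on a compact interval we also find the exact asymptotic variance bound for order preserving estimators of linear functionals, assuming that the weight function and the total inspection density are bounded away from zero and infinity. A single order preserving estimator attains it at every continuous, strictly increasing distribution function. The bound can exceed the usual information bound by an arbitrarily large factor.

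\**AMS subject classifications.* 62G05, 62G20, 62N01, 62C20. *Key words and phrases.* Interval censoring, isotonic regression, stochastic order, minimax bounds, asymptotic efficiency.

## 1 Introduction

If one observation in a sample is increased, the empirical distribution function can only go down. One would like estimators based on censored data to behave in the same way.

Groeneboom (1995) motivates interval censoring by a problem from skin surgery. Circular incisions show whether a tumour extends beyond given radii, and the aim is to estimate a radius that is safe to operate on. Suppose that one patient's tumour turns out to be larger than first recorded. Can the estimated safe radius then become *smaller*? If it can, how much precision must be given up to prevent this?

We are mainly concerned with the two schemes of that paper.

**Case 1.** Each individual is inspected once, and we learn whether the event has already occurred.

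**Case 2.** Each individual is inspected at two times $T<U$, and we learn this at both times.

In case 1 the NPMLE converges locally at rate $n^{1/3}$. In case 2, if $(T,U)$ has a positive density on the diagonal, the minimax rate is $(n\log n)^{1/3}$; see Birgé (1999) and Groeneboom and Ketelaars (2011). Groeneboom (1995) conjectured that this rate is reached by the NPMLE, and by least squares estimators giving extra weight to short intervals $(T,U]$. Our results do not depend on these conjectures. Efficiency of the NPMLE for smooth functionals is treated in the same paper and in Geskus and Groeneboom (1999).

It has been noticed that postponing an event can move the Kaplan–Meier estimator in the wrong direction; see Nishikawa and Tango (2003) and the five-point example of Andrews (2012). We know of no earlier work on whether such behavior is necessary for efficiency.

Section 2 shows that the weight on the middle interval is exactly what destroys the order property of the least squares estimators. Section 3 shows that, for inference at a point, an order preserving procedure gains nothing in rate from having two inspections on the same individual. For lower confidence bounds that are valid for all continuous distributions, the reduction to case 1 is exact in finite samples.

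Section 4 develops the efficiency theory. Under the conditions stated there, the optimal influence function is the shortest gradient in a cone, and its variance is both a lower bound and attainable. The same argument shows that under right censoring the reduced-sample estimator of Kaplan and Meier (1958) is asymptotically optimal among order preserving estimators.

The lower bounds rest on one device. We replace the alternative by a law under which events occur still earlier, but which is closer to the null hypothesis. This law need not belong to the model. The device is related to the least favorable pairs of Huber and Strassen (1973).

## 2 Order preserving estimators

### 2.1 Least squares estimators and the NPMLE

Let $X_1,\dots,X_n$ be a sample from a distribution function $F$ on $[0,\infty)$. Individual $i$ has a nonempty closed set $S_i$ of inspection times. The *design* $(S_1,\dots,S_n)$ is independent of the $X_i$. We observe the design and the *statuses* $1\{X_i\le s\}$, $s\in S_i$.

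Right censoring with known censoring times corresponds to $S_i=[0,C_i]$. In case 2 we have $S_i=\{T_i,U_i\}$, where the pairs are i.i.d. with law $H$, and we write
$$\Delta_{i1}=1\{X_i\le T_i\},\qquad \Delta_{i2}=1\{X_i\le U_i\}.$$
When $T$ and $U$ have densities $h_1$ and $h_2$, we put $g=h_1+h_2$.

**Definition 2.1.** A real statistic is *order preserving* if, for every fixed design, it is a nondecreasing function of the statuses. Equivalently, it is nonincreasing in each $X_i$. An estimator $\hat F_n$ of $F$ is order preserving if every $\hat F_n(t)$ is.

The least squares estimators of Groeneboom (1995) minimize
$$\sum_{i=1}^n\Big[w_{i1}\{F(T_i)-\Delta_{i1}\}^2+w_{i2}\{F(U_i)-F(T_i)-\Delta_{i2}+\Delta_{i1}\}^2+w_{i3}\{F(U_i)-\Delta_{i2}\}^2\Big]\tag{1}$$
over distribution functions, where $w_{ij}=w_j(T_i,U_i)$. The minimizer is taken to be constant between inspection times.

**Proposition 1.** *Let $w_1,w_3>0$ and $w_2\ge0$ on $\{0<t<u\}$. The minimizer of (1) is order preserving for all sample sizes and designs if and only if $w_2\equiv0$.*

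**Proof.** If $w_2\equiv0$, the minimizer is a weighted isotonic regression of the statuses. By the max–min formula (Robertson, Wright and Dykstra (1988), Chapter 1), it is nondecreasing in them.

Suppose that $w_2(t,u)>0$. Inspect one individual at $(t,u)$ and another at $(t',u')$, where $t'<t<u'<u$, and let $X_2>u'$. If $X_1\in(t,u]$, then $1_{[u,\infty)}$ makes (1) vanish, so $\hat F_2(u)=1$.

Now let $X_1\le t$, and suppose that again $\hat F_2(u)=1$. Replace the values of $\hat F_2$ at the inspection times by their minimum with $1-\epsilon$. No term of (1) increases by more than $O(\epsilon^2)$. If $\hat F_2(u')=1$, the third term of the second individual decreases by an amount of order $\epsilon$. Otherwise $\hat F_2(t)<1$, and the middle term of the first individual does so. This contradicts minimality. Hence $\hat F_2(u)<1$, and postponing $X_1$ raises the estimate. □

The same max–min formula shows that the NPMLE is order preserving in case 1. In case 2 it is not.

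**Example 2.1.** Thirteen tumours are known to have radius at most 1, one exceeds 4, and one exceeds 6. A sixteenth is inspected at radii 3 and 5.

If its radius is at most 3, the likelihood is $F(1)^{13}F(3)\{1-F(4)\}\{1-F(6)\}$, and the NPMLE equals $7/8$ on $[1,6]$. If its radius lies in $(3,5]$, the factor $F(3)$ becomes $F(5)-F(3)$. The NPMLE then has $\hat F(4)=13/16$ and $\hat F(5)=29/32$. So the larger tumour lowers the estimated 90% quantile from more than 6 to at most 5.

### 2.2 Two lemmas

**Lemma 2.1.** *Fix the design, and let $G_i\le G_i'$ on $S_i$ for each $i$. An order preserving statistic is stochastically larger when the $X_i$ are independent with distribution functions $G_i'$ than when they have distribution functions $G_i$.*

**Proof.** Generate the two sets of statuses as $1\{\zeta_i\le G_i(s)\}$ and $1\{\zeta_i\le G'_i(s)\}$, with independent uniform variables $\zeta_i$. □

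The second lemma is standard. We write $\bar\Phi$ for the upper tail of the standard normal distribution.

**Lemma 2.2.** *Let $P_n$ and $Q_n$ be the $n$-fold products of laws $P_{n1}$ and $Q_{n1}$ with $dQ_{n1}/dP_{n1}=1+e_n$. Suppose that $\|e_n\|_\infty\to0$ and $\limsup n\int e_n^2\,dP_{n1}\le d^2<\infty$. Then $P_n$ and $Q_n$ are mutually contiguous, and for all events $A_n$,*
$$\liminf_{n\to\infty}\{P_n(A_n)+Q_n(A_n^c)\}\ge2\bar\Phi(d/2).$$

**Proof.** Along subsequences with $n\int e_n^2\,dP_{n1}\to d_0^2$, the log likelihood ratio is asymptotically $N(-d_0^2/2,d_0^2)$ under $P_n$. Apply Le Cam's first and third lemmas (van der Vaart (1998), Chapter 6) and the Neyman–Pearson lemma. □

## 3 Local theory

### 3.1 Confidence bounds

Fix $t_0>0$ and a design consisting of finite subsets of $(0,\infty)$. Let $s_i$ be the last inspection time of individual $i$ in $(0,t_0]$, with $s_i=0$ if there is none. Call a statistic $B$ a *lower confidence bound* if $P_F\{B>F(t_0)\}\le\alpha$ for all continuous $F$.

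**Theorem 3.1.** *For every order preserving lower confidence bound $B$ there is another one, $B^*$, which uses only the statuses $1\{X_i\le s_i\}$ and satisfies $B^*\ge B$ for every sample.*

**Proof.** Choose $\epsilon\in(0,t_0)$ such that no inspection falls in $(0,\epsilon]$ or in $(t_0,t_0+\epsilon]$. Put $X_i^*=\epsilon$ if $s_i>0$ and $X_i\le s_i$, and $X_i^*=t_0+\epsilon$ otherwise. Let $B^*$ be $B$ evaluated at $X_1^*,\dots,X_n^*$. It is order preserving. Every status of $X_i^*$ is at least the corresponding status of $X_i$, so $B^*\ge B$.

Given $F$, let $\theta=F(t_0)$. Let $F^*$ be continuous, with mass $\theta$ on $(0,\epsilon)$ and mass $1-\theta$ on $(t_0,t_0+\epsilon)$. Since $F(s_i)\le\theta$, the distribution function of $X_i^*$ is at most $F^*$ on $S_i$. Lemma 2.1 gives
$$P_F\{B^*>\theta\}\le P_{F^*}\{B>\theta\}\le\alpha.\qquad\square$$

Thus such a bound can always be based on case 1 data, however many inspections were made.

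### 3.2 Minimax bounds

Let $F\le G$ be distribution functions. Suppose that $F(s)\in[p_1,p_2]\subset(0,1)$ whenever $F(s)<G(s)$, and that $G-F\le1-p_2$. Define
$$\eta_i=\sup_{s\in S_i}\{G(s)-F(s)\},\qquad \lambda(x)=\frac{1\{x\le p_1\}}{p_1}-\frac{1\{x>p_2\}}{1-p_2},\qquad \gamma=\int_0^1\lambda^2=\frac1{p_1}+\frac1{1-p_2}.$$
Generate the statuses as $1\{\xi_i\le F(s)\}$. If the $\xi_i$ are independent and uniform on $[0,1]$, the data have law $P_F$. Let $Q$ be the law under which, given the design, the $\xi_i$ are independent with densities $1+\eta_i\lambda$.

**Lemma 3.1.** *An order preserving statistic is stochastically larger under $Q$ than under $P_G$.*

**Proof.** Under $Q$ the distribution function $\Lambda_i$ of $\xi_i$ satisfies $x\le\Lambda_i(x)\le x+\eta_i$, with equality on the right for $x\in[p_1,p_2]$. Hence $\Lambda_i\circ F\ge G$ on $S_i$, and Lemma 2.1 applies. □

The $\chi^2$-divergence between the two laws of $\xi_i$ is $\gamma\eta_i^2$. It does not depend on the lengths of the intervals between inspections, and these lengths are the source of the factor $\log n$ in the unrestricted problem.

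Let $\mathcal F_L$ be the class of distribution functions with Lipschitz constant $L$. For a fixed design, define
$$N(\epsilon)=\#\{i:L\,\mathrm{dist}(t_0,S_i)\le\epsilon\},\qquad \rho=1\wedge\inf\{\epsilon>0:\epsilon^2N(\epsilon)\ge1\}.$$

**Theorem 3.2.** *Let $t_0\ge1/L$. For every $n$ and every design,*
$$\frac{\rho}{240}\le\inf_{\Psi}\sup_{F\in\mathcal F_L}E_F|\Psi-F(t_0)|\le\frac{3\rho}2,$$
*where the infimum is over order preserving statistics.*

**Proof.** If $\rho=1$, the constant $1/2$ gives the upper bound. Otherwise $\rho^2N(\rho)\ge1$, by right continuity. For each of the $N(\rho)$ individuals counted, take the status at an inspection nearest to $t_0$, and average these statuses. The bias is at most $\rho$ and the standard deviation at most $\rho/2$.

For the lower bound put $\epsilon=\rho/2$. Let $F$ be uniform on $[t_0-1/L,t_0+1/L]$, and let
$$G(x)=F(x)+\tfrac12(\epsilon-L|x-t_0|)_+.$$
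Both belong to $\mathcal F_L$, and Lemma 3.1 applies with $p_1=1/4$ and $p_2=3/4$. The Kullback–Leibler divergence of $Q$ from $P_F$ is at most
$$8\sum_i\eta_i^2\le2\epsilon^2N(\epsilon)<2.$$
For $A=\{\Psi>F(t_0)+\epsilon/4\}$, the Bretagnolle–Huber inequality gives
$$P_F(A)+P_G(A^c)\ge P_F(A)+Q(A^c)\ge\tfrac12e^{-2}.$$
So the larger of the two risks is at least $\epsilon e^{-2}/16>\rho/240$. □

In case 2 we can also identify how the bound depends on the underlying distributions. We assume:

**(M1)** $F_0$ is continuously differentiable near $t_0$, with $f_0(t_0)>0$.

**(M2)** $T$ and $U$ have densities, and $g$ is continuous and positive at $t_0$.

Nothing further is assumed about $H$. For $c>0$ and $0<\mu<f_0(t_0)$, put
$$F_n(x)=F_0(x)+(cn^{-1/3}-\mu|x-t_0|)_+,\qquad d^2=\frac{2c^3g(t_0)}{3\mu F_0(t_0)\{1-F_0(t_0)\}}.$$
For large $n$, $F_n$ is a distribution function.

**Theorem 3.3.** *Assume (M1) and (M2), and let $\Psi_n$ be estimators of $F(t_0)$.*

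*(i) If the $\Psi_n$ are order preserving, then for all numbers $x_n$,*
$$\liminf_{n\to\infty}\big[P_{F_0}\{\Psi_n>x_n\}+P_{F_n}\{\Psi_n\le x_n\}\big]\ge2\bar\Phi(d/2).\tag2$$
*In particular, for suitable $c$ and $\mu$,*
$$\liminf_{n\to\infty}n^{1/3}\max_{F\in\{F_0,F_n\}}E_F|\Psi_n-F(t_0)|\ge\frac16\left\{\frac{F_0(t_0)(1-F_0(t_0))f_0(t_0)}{g(t_0)}\right\}^{1/3}.\tag3$$

*(ii) Suppose instead that the error of $\Psi_n$ is $o_p(n^{-1/3})$ under both $F_0$ and $F_n$. Then, with $P_{F_0}$-probability tending to one, postponing $O(n^{1/3})$ suitably chosen events raises $\Psi_n$ by at least $cn^{-1/3}/2$.*

**Proof.** Apply Lemma 3.1 to $F_0$ and $F_n$. Take for $p_1$ and $p_2$ the values of $F_0$ at the ends of the interval on which the two differ. Then $\gamma\to1/\{F_0(t_0)(1-F_0(t_0))\}$, and
$$\gamma nE\eta_1^2\le\gamma n\int(F_n-F_0)^2g\,dx\longrightarrow d^2.$$
Lemma 2.2 gives (2).

For (3), take $x_n=F_0(t_0)+cn^{-1/3}/2$ and $\mu=0.9f_0(t_0)$, and choose $c$ so that $d=1$. The left side of (3) is then at least $c\bar\Phi(1/2)/2$. Finally, $1.35^{1/3}\bar\Phi(1/2)/2>1/6$.

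For (ii), couple a sample from $Q$ and a sample from $F_n$ as in Lemma 2.1. The second arises from the first by postponing events. Given the design, the statuses of individual $i$ change with probability at most $2\eta_i$. The number of changed individuals is therefore binomial, with mean $O(n^{1/3})$.

By contiguity, the estimate from the first sample is $F_0(t_0)+o_p(n^{-1/3})$. The estimate from the second is $F_0(t_0)+cn^{-1/3}+o_p(n^{-1/3})$. So the set of samples admitting the required postponement has $Q$-probability tending to one. By contiguity in the other direction, the same holds under $P_{F_0}$. □

**Remark 3.1.** The right side of (2) is the exact asymptotic testing bound in case 1, for $2n$ different individuals with inspection density $g/2$. The expression in braces in (3) is also the one in the cube root limit law of the minimizer of (1) with $w_1=w_3=1$ and $w_2=0$. For that estimator see Wellner and Zhang (2000) and Groeneboom (2025). We do not claim that the factor $1/6$ is sharp.

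**Remark 3.2.** Part (ii) applies, for every $c$, to any estimator attaining the rate $(n\log n)^{1/3}$ uniformly over a Lipschitz class containing $F_0$ and the $F_n$. At a typical sample, such an estimator can be moved in the wrong direction by much more than its own error.

## 4 Estimation of smooth functionals

### 4.1 Information lower bounds

We consider case 2 and the functional
$$K(F)=\int_0^Mk(x)F(x)\,dx.$$
For $k\equiv1$ this is $M$ minus the mean. We assume:

**(C1)** $F_0$ is continuous and strictly increasing on $[0,M]$, with $F_0(0)=0$ and $F_0(M)=1$.

**(C2)** $0<T<U<M$ almost surely, $T$ and $U$ have densities, and $g$ is bounded away from zero and infinity on $[0,M]$.

**(C3)** $k$ is measurable and bounded away from zero and infinity.

Write $p=F_0(T)$ and $q=F_0(U)$. Let $P_0$ be the law of one observation, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P_0)$. Every function with conditional mean zero given $(T,U)$ has the form
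$$\theta=a(T,U)(\Delta_1-p)+b(T,U)(\Delta_2-q),$$
and then
$$\|\theta\|^2=E\{a^2p(1-p)+2ab\,p(1-q)+b^2q(1-q)\}.\tag4$$
The square integrable functions with $a,b\ge0$ form a closed convex cone $\mathcal C$. They are the functions that are nonincreasing over the three possible positions of $X$. Let $\Pi$ denote projection on $\mathcal C$.

Let $\phi=\psi\circ F_0$, where $\psi$ is Lipschitz and $\psi(0)=\psi(1)=0$. The score of the path $F_0+\tau\phi$ is the bounded function
$$s_\phi=\Delta_1\frac{\phi(T)}p+(\Delta_2-\Delta_1)\frac{\phi(U)-\phi(T)}{q-p}-(1-\Delta_2)\frac{\phi(U)}{1-q}.$$
These scores form a linear space $\mathcal T$.

The projection $\Pi s_\phi$ is computed separately for each $(T,U)$, by antitonic regression of three values with weights $p$, $q-p$ and $1-q$. It is therefore bounded and has conditional mean zero. Moreover, for $j=1,2$,
$$E(\Delta_j\Pi s_\phi\mid T,U)\ge E(\Delta_js_\phi\mid T,U),\tag5$$
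where the right side equals $\phi(T)$ for $j=1$ and $\phi(U)$ for $j=2$.

A function $\theta$ is a *gradient* if $\langle\theta,s_\phi\rangle=\int k\phi$ for all such $\phi$. For $\theta\in\mathcal C$, and also for bounded $a$ and $b$, this is equivalent to
$$E\{a\,1_B(T)+b\,1_B(U)\}=\int_Bk\,dx\qquad\text{for all Borel sets }B\subset(0,M).\tag6$$
Indeed, the functions $\phi$ with compact support in $(0,M)$ determine a Radon measure on that interval. One gradient in $\mathcal C$ is $\theta_0$, given by $a=(k/g)(T)$ and $b=(k/g)(U)$.

The usual information bound is $V_{\rm eff}=\|\tilde\theta\|^2$, where $\tilde\theta$ is the gradient of smallest norm. We define
$$V_\uparrow=\min\{\|\theta\|^2:\theta\in\mathcal C,\ \theta\text{ a gradient}\}.$$
The minimum exists, since the set is nonempty, closed and convex. It is positive, since $0$ is not a gradient.

**Lemma 4.1.** $\displaystyle V_\uparrow=\sup_\phi\Big\{2\int k\phi-\|\Pi s_\phi\|^2\Big\}.$

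**Proof.** For $\theta\in\mathcal C$ and any $s$,
$$2\langle\theta,s\rangle\le2\langle\theta,\Pi s\rangle\le\|\theta\|^2+\|\Pi s\|^2.\tag7$$
So the supremum is at most $V_\uparrow$.

For the converse, let $R$ be the projection on $\overline{\mathcal T}$. Let $\theta_m$ minimize $\|\theta\|^2+m\|R(\theta-\theta_0)\|^2$ over $\mathcal C$, and put $s_m=mR(\theta_0-\theta_m)$. The first order condition says that $\theta_m=\Pi s_m$, so $\langle\theta_m,s_m\rangle=\|\theta_m\|^2$. Hence
$$2\langle\theta_0,s_m\rangle-\|\Pi s_m\|^2=2\|s_m\|^2/m+\|\theta_m\|^2\ge\|\theta_m\|^2.$$
By continuity, the left side does not exceed the supremum.

Comparison with $\theta_0$ shows that $\theta_m$ is bounded and that $R(\theta_m-\theta_0)\to0$. Every weak limit point of $\theta_m$ is thus a gradient in $\mathcal C$. It follows that $\liminf\|\theta_m\|^2\ge V_\uparrow$. □

Let $\ell$ be continuous and nondecreasing on $[0,\infty)$, with $\ell(0)=0$. For estimators $\hat K_n$ of a functional $K$, define the local asymptotic risk
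$$\mathcal R=\lim_{C\to\infty}\liminf_{n\to\infty}\ \sup_{\|F-F_0\|_\infty\le C/\sqrt n}E_F\,\ell\big(\sqrt n\,|\hat K_n-K(F)|\big).$$
Below, $Z$ is a standard normal variable.

Our comparison laws depend on which of two hypotheses is the larger one, so we need a bound that uses only pairwise tests. The following argument goes back to Ziv and Zakai (1969).

**Lemma 4.2.** *Let $\phi$ be bounded. Suppose that, for bounded $\tau$ and large $n$, $F_{n,\tau}=F_0+\tau n^{-1/2}\phi$ is a distribution function with $K(F_{n,\tau})=K(F_0)+\tau n^{-1/2}$. Write $P_{n,\tau}$ for the law of the sample, and put $Y_n=\sqrt n\{\hat K_n-K(F_0)\}$. If, for all real $x$ and all $r>0$,*
$$\liminf_{n\to\infty}\big[P_{n,x-r}\{Y_n>x\}+P_{n,x+r}\{Y_n\le x\}\big]\ge2\bar\Phi(r/\sigma),\tag8$$
*then $\mathcal R\ge E\ell(\sigma|Z|)$.*

**Proof.** For $r<C$,
$$\int_{-C}^CP_{n,\tau}\{|Y_n-\tau|\ge r\}\,d\tau\ge\int_{-C+r}^{C-r}\big[P_{n,x-r}\{Y_n>x\}+P_{n,x+r}\{Y_n\le x\}\big]\,dx.$$
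Divide by $2C$ and integrate with respect to $d\ell(r)$. By Fatou's lemma, the lower limit of the average risk over $|\tau|\le C$ is at least
$$\int(1-r/C)_+\,2\bar\Phi(r/\sigma)\,d\ell(r).$$
Now let $C\to\infty$. □

**Theorem 4.1.** *Assume (C1) to (C3). Every sequence of order preserving estimators of $K(F)$ satisfies*
$$\mathcal R\ge E\ell\big(V_\uparrow^{1/2}|Z|\big).$$

**Proof.** Choose $\phi$ with $\int k\phi=1$, and put $s=s_\phi$. By (7), $\Pi s\neq0$. Under $F_{n,\tau}$, one observation has density $1+\tau n^{-1/2}s$ with respect to $P_0$. Let $Q_n$ be the $n$-fold product of the law with density
$$1+n^{-1/2}\{(x-r)s+2r\Pi s\}.$$
The design has the same law under $Q_n$ as under $P_{n,x+r}$. By (5), each status has at least as large a conditional probability of being one. Lemma 2.1 therefore gives
$$P_{n,x+r}\{Y_n\le x\}\ge Q_n\{Y_n\le x\}.$$
Lemma 2.2, applied to $P_{n,x-r}$ and $Q_n$ with $d=2r\|\Pi s\|$, now yields (8) with $\sigma=1/\|\Pi s\|$. By Lemma 4.1 and the positive homogeneity of $\Pi$, the supremum of $\sigma^2$ over these $\phi$ is $V_\uparrow$. □

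The same method applies to right censoring.

**Corollary 4.1.** *Let $S_i=[0,C_i]$, with i.i.d. $C_i$ and $P\{C_1\ge t_0\}>0$. Let $F_0$ be continuous, and strictly increasing near $t_0$. Every sequence of order preserving estimators of $F(t_0)$ satisfies $\mathcal R\ge E\ell(\sigma|Z|)$, where*
$$\sigma^2=\frac{F_0(t_0)\{1-F_0(t_0)\}}{P\{C_1\ge t_0\}}.$$

**Proof.** Take $\phi=(1-|F_0-F_0(t_0)|/\beta)_+$ with small $\beta>0$. Apply Lemma 3.1 to $F_{n,x-r}$ and $F_{n,x+r}$, with $p_1=F_0(t_0)-\beta$ and $p_2=F_0(t_0)+\beta$. Then $\eta_i\le2rn^{-1/2}1\{F_0(C_i)>p_1\}$. Lemma 2.2 gives (8), with $\sigma^{-2}$ replaced by $\gamma P\{F_0(C_1)>p_1\}$. Apply Lemma 4.2 and let $\beta\downarrow0$. □

Here $\sigma^2$ is the asymptotic variance of the reduced-sample estimator, which averages $1\{X_i\le t_0\}$ over the individuals with $C_i\ge t_0$. That estimator is order preserving. So the entire asymptotic gain of the Kaplan–Meier estimator over it comes from giving up the order property.

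### 4.2 An efficient order preserving estimator

The optimal weights $a$ and $b$ depend on $F_0$ and $H$. Simply substituting estimates may destroy the order property, because the weights would then react to the statuses. We therefore let the weights react slowly, and retain a small multiple of a fixed, strictly increasing statistic to compensate.

**Theorem 4.2.** *Let $k$ satisfy (C3). There are order preserving estimators $\hat K_n$, depending on neither $F_0$ nor $H$, with the following property. If (C1) and (C2) hold, and $F_n$ are distribution functions on $[0,M]$ with $\|F_n-F_0\|_\infty=O(n^{-1/2})$, then under $F_n$*
$$\sqrt n\{\hat K_n-K(F_n)\}\xrightarrow{\mathcal D}N(0,V_\uparrow).$$
*In particular, the bound of Theorem 4.1 is attained for every bounded $\ell$.*

**Proof.** The proof has four steps.

**I. Construction.** Let $m=\lceil\log n\rceil$, and write $(t_{i1},t_{i2})=(T_i,U_i)$. Divide $[0,M]$ into $\lceil n^{2/3}\rceil$ bins of equal length. Call a nonnegative array $v=(v_{ij})$, depending on the design, *calibrated* if
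$$n^{-1}\sum_{t_{ij}\in B}v_{ij}=\int_Bk\,dx\qquad\text{for every bin }B.$$
Put $A(v)=n^{-1}\sum_{i,j}v_{ij}\Delta_{ij}$. Let $V_n(v,F)$ be $n$ times the conditional variance of $A(v)$ under $F$, given the design. It is the empirical version of (4), and it is convex in $v$. For calibrated $v$ and any $F$, the conditional bias of $A(v)$ is at most
$$\sum_B\operatorname{osc}_B(F)\int_Bk\,dx\le M\|k\|_\infty n^{-2/3}.\tag9$$

Let $v^0$ be the calibrated array that is constant on each bin. If a bin is empty, or an entry of $v^0$ lies outside $[1/m,m]$, put $\hat K_n=0$. This decision depends only on the design. By Bernstein's inequality, with probability tending to one no bin is empty and the entries of $v^0$ lie between fixed positive constants.

Let $\mathcal G$ be a countable, uniformly dense set of continuous distribution functions on $[0,M]$. Enumerate $\mathcal G\times\mathbb N$ as $(G_l,b_l)$, $l\ge1$. For $1\le l\le m$, let $v^l$ minimize $V_n(\cdot,G_l)$ over the calibrated arrays with entries at most $b_l\wedge m$. Take the minimizer of least Euclidean norm, and take $v^l=v^0$ if there is no such array. Write $A_l=A(v^l)$, and define
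$$R_l=\frac1n\sum_i\Big[\sum_jv^l_{ij}\{\Delta_{ij}-G_l(t_{ij})\}\Big]^2,\qquad \pi_l=\frac{e^{-mR_l}}{\sum_{l'=1}^me^{-mR_{l'}}}.$$
Let $[x]$ denote $x$ truncated to $[-\kappa,\kappa]$, where $\kappa=1/(8m^5)$. The estimator is
$$\hat K_n=A_0+\Big(1-\frac1m\Big)\sum_{l=1}^m\pi_l\,[A_l-A_0].$$

**II. The order property.** The statistic $\tilde A_l=A_0+[A_l-A_0]$ is the median of $A_0-\kappa$, $A_l$ and $A_0+\kappa$, so it is order preserving. Moreover,
$$\hat K_n=A_0/m+(1-1/m)\sum_l\pi_l\tilde A_l.$$
It suffices to consider changing one status from 0 to 1, subject to $\Delta_{i1}\le\Delta_{i2}$. We mark the new values by primes.

The term $A_0/m$ increases by at least $1/(m^2n)$. Each summand of $R_l$ lies in $[0,4m^2]$. Differentiation of the exponential weights gives
$$\sum_l|\pi_l'-\pi_l|\le2m\max_l|R_l'-R_l|\le8m^3/n.\tag{10}$$
Therefore
$$\sum_l\pi_l'\tilde A_l'-\sum_l\pi_l\tilde A_l=\sum_l\pi_l'(\tilde A_l'-\tilde A_l)+\sum_l(\pi_l'-\pi_l)[A_l-A_0]\ge-\frac{8m^3\kappa}n=-\frac1{m^2n}.$$
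So $\hat K_n$ does not decrease.

**III. Linearization.** Let $r_l$ be the conditional expectation of $R_l$ under $F_n$, given the design. Then $r_l\ge V_n(v^l,F_n)$. By (9), Chebyshev's inequality and a union bound,
$$\max_{0\le l\le m}|A_l-K(F_n)|=O_p(m^{3/2}n^{-1/2}),\qquad\max_{1\le l\le m}|R_l-r_l|=O_p(m^{5/2}n^{-1/2}).$$
So the truncation is inactive with probability tending to one. Let $\pi_l^*$ be the exponential weights formed from the $r_l$. The first inequality in (10) gives
$$\hat K_n=A(\bar v)+O_p(m^5/n),\qquad \bar v=\frac{v^0}m+\Big(1-\frac1m\Big)\sum_l\pi_l^*v^l.$$
The array $\bar v$ is calibrated, is bounded by $m$, and does not depend on the statuses. By (9) and Lindeberg's theorem, applied conditionally on the design, it remains to show that $V_n(\bar v,F_n)\to V_\uparrow$ in probability.

**IV. The variance.** For arrays bounded by $b$ we have
$$|V_n(v,F)-V_n(v,G)|\le Cb^2\|F-G\|_\infty,\tag{11}$$
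with a universal constant $C$. In particular, $V_n(\bar v,F_n)-V_n(\bar v,F_0)\to0$.

For the lower bound, apply (7) conditionally on each $(T_i,U_i)$ and average over $i$:
$$V_n(\bar v,F_0)\ge\frac2n\sum_{i,j}\bar v_{ij}\phi(t_{ij})-\frac1n\sum_iE_0\{(\Pi s_\phi)^2\mid T_i,U_i\}.$$
By calibration, the uniform continuity of $\phi$ and the law of large numbers, the right side tends to $2\int k\phi-\|\Pi s_\phi\|^2$. Lemma 4.1 gives $V_n(\bar v,F_n)\ge V_\uparrow-o_p(1)$.

For the upper bound, use convexity and the elementary inequality $\sum_l\pi_l^*r_l\le\min_lr_l+(\log m)/m$. They give
$$V_n(\bar v,F_n)\le\min_{l\le m}r_l+o_p(1).$$

Fix $\epsilon>0$. There is a gradient in $\mathcal C$ with bounded $a$ and $b$ and squared norm at most $V_\uparrow+\epsilon$. To see this, truncate the optimal $a$ and $b$ at a level $N$. They then satisfy (6) with a function $k_N\uparrow k$ in place of $k$. Add $(k-k_N)/g$, evaluated at $T$ and $U$ respectively, and let $N\to\infty$.

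Calibrate the array $(a(T_i,U_i),b(T_i,U_i))$ by rescaling it within each bin, and call the result $v^*$. By (6), the expected total weight of each bin before rescaling is $n\int_Bk$, which is at least of order $n^{1/3}$. Bernstein's inequality shows that the scaling factors tend to one in probability, uniformly over the bins. So, with probability tending to one, $v^*$ is bounded by a fixed integer $b^*$ and satisfies $V_n(v^*,F_0)\le V_\uparrow+2\epsilon$.

Choose a fixed $l$ with $b_l=b^*$ and $G_l$ close to $F_0$. With probability tending to one, the definition of $v^l$ and (11) give
$$r_l\le V_n(v^l,F_n)+4b_l^2\|F_n-G_l\|_\infty^2\le V_n(v^l,G_l)+\epsilon\le V_n(v^*,G_l)+\epsilon\le V_\uparrow+4\epsilon.$$
This completes the proof. □

The construction shows that the bound is sharp. We make no claim about its accuracy at moderate sample sizes.

### 4.3 Comparison with the NPMLE

Let
$$V_1=\int_0^M\frac{k^2F_0(1-F_0)}g\,dx.$$
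Then $V_1/n$ is the information bound in case 1, for $2n$ individuals with inspection density $g/2$.

**Proposition 2.** *Assume (C1) to (C3).*

*(i) $V_1\le V_\uparrow\le2V_1$. Also $V_\uparrow\ge V_{\rm eff}$, with equality if and only if $\tilde\theta\in\mathcal C$.*

*(ii) If $H$ has a density $h$ that is continuous on $\{0\le t\le u\le M\}$, then $V_\uparrow>V_{\rm eff}$ for some infinitely differentiable $k\ge1$.*

*(iii) If, moreover, $F_0$ is Lipschitz and $h(t_0,t_0)>0$ for some $t_0\in(0,M)$, then $V_\uparrow/V_{\rm eff}$ is unbounded over such $k$.*

**Proof.** (i) Put $\phi_1=kF_0(1-F_0)/g$. For a gradient $\theta\in\mathcal C$, (6) and the Cauchy–Schwarz inequality give
$$V_1^2=\big[E\{a\phi_1(T)+b\phi_1(U)\}\big]^2\le V_1\,E\{a^2p(1-p)+b^2q(1-q)\}\le V_1\|\theta\|^2,$$
since the cross term in (4) is nonnegative. Also $\|\theta_0\|^2\le2V_1$. The last assertion follows from the uniqueness of the shortest gradient.

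(ii) and (iii). Choose $t_0\in(0,M)$ with $h_2(t_0)>0$; in (iii), use the given point. Let $k=1+k_\beta$, where $k_\beta(x)=\beta^{-1}\chi((x-t_0)/\beta)$ and $\chi$ is a smooth probability density with compact support.

Given $(T,U)$, the residual
$$D=\Delta_2-q-\frac{1-q}{1-p}(\Delta_1-p)$$
is uncorrelated with $\Delta_1$. Its variance is
$$\nu(T,U)=\frac{(1-q)(q-p)}{1-p}<q(1-q).$$
For $N\ge1$ put $\omega=N\wedge\nu^{-1}$, and define
$$j_N(x)=\frac{h_1(x)}{F_0(x)\{1-F_0(x)\}}+\int_0^x\omega(t,x)h(t,x)\,dt.$$
This function is continuous and positive at $t_0$. Consider
$$\theta=\frac{k_\beta(T)}{j_N(T)p(1-p)}(\Delta_1-p)+\frac{k_\beta(U)\,\omega(T,U)}{j_N(U)}D.$$
Since $\omega^2\nu\le\omega$, we have $\|\theta\|^2\le\int k_\beta^2/j_N$. Its coefficients satisfy (6) with $k_\beta-z$ in place of $k$, where
$$0\le z(t)\le N\int_t^M\frac{k_\beta(u)h(t,u)}{j_N(u)}\,du.$$
Thus $z$ is bounded uniformly as $\beta\downarrow0$. Adding $(1+z)/g$, evaluated at $T$ and $U$, to the two coefficients produces a gradient and changes the norm by $O(1)$. Together with (i), this gives
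$$\liminf_{\beta\downarrow0}\frac{V_\uparrow}{V_{\rm eff}}\ge\frac{j_N(t_0)F_0(t_0)\{1-F_0(t_0)\}}{g(t_0)}.$$
Let $N\to\infty$. The limit of the right side exceeds one, because $\nu<q(1-q)$ and $h_2(t_0)>0$. In (iii) it is infinite, because $\nu(t,t_0)$ is at most a constant times $t_0-t$. □

**Remark 4.1.** The cost can also be zero. For $\phi=F_0(1-F_0)$, the score $s_\phi$ lies in $\mathcal C$, with $a=q$ and $b=1-p$. If $F_0$ is uniform on $[0,1]$ and $H$ is uniform on the triangle, this score is the efficient influence function for $k(x)=1+2x(1-x)$.

Finally, when the cost is positive, the wrong-way behavior of an efficient estimator is not confined to exceptional samples.

**Proposition 3.** *Assume (C1) to (C3), and let $V_\uparrow>V_{\rm eff}$. Suppose that, under $F_0$,*
$$\sqrt n\{\hat K_n-K(F_0)\}=n^{-1/2}\sum_{i=1}^n\tilde\theta(T_i,U_i,\Delta_{i1},\Delta_{i2})+o_p(1).\tag{12}$$
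*Then for every $C$, with probability tending to one, postponing some of the events raises $\hat K_n$ by more than $Cn^{-1/2}$.*

**Proof.** The function $\tilde\theta$ lies in $\overline{\mathcal T}$, so it has conditional mean zero. It is not in $\mathcal C$, so one of its coefficients, say $a$, is negative with positive probability. Choose a set $B$ with $H(B)>0$ on which $a$ is negative and bounded, and on which $p$, $q-p$ and $1-q$ are bounded away from zero.

For each individual with $(T_i,U_i)\in B$ and $X_i\le T_i$, move the event to $(T_i,U_i]$, independently with probability $cn^{-1/2}$. By Lemma 2.2 the law of the new sample is contiguous to that of the old one. So (12) holds for both samples. The change in $\sqrt n\hat K_n$ therefore tends in probability to $c\int_B(-a)p\,dH$, which exceeds $C$ for large $c$.

If instead $b$ is negative, move events from $(T_i,U_i]$ to $(U_i,M]$. □

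The NPMLE satisfies (12) under the conditions of Theorem 4.3 in Groeneboom (1995); see relation (27) there. These conditions include smoothness of $h$ and $k$, a density of $F_0$ bounded away from zero, and a positive lower bound on $U-T$. Under these conditions and (C1) and (C2), Propositions 2(ii) and 3 show that, with probability tending to one, some postponement of events raises the NPMLE at some point.
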